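# Inferring Attack Relations from Noisy Degrees: A Conditionally Optimal $(\log n)^{1/3}$ Approximation for the Weighted h-Categoriser

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the weighted h-categoriser semantics, it is NP-complete to decide whether some attack relation gives $n$ weighted arguments exactly their desired acceptability degrees. Oren and Yun proved this and suggested turning to approximation schemes for subset sum. We determine how far approximation can go. Suppose that some attack relation matches every desired degree up to relative error $\varepsilon$. We give a randomised algorithm, running in time polynomial in the input length and $1/\varepsilon$, which finds an attack relation with error $O(\varepsilon(\log n)^{1/3})$. Unless NP has randomised quasi-polynomial-time algorithms, no algorithm with this running time improves the bound by more than a constant factor. Achieving error $O(\varepsilon)$ is NP-hard, even when $1/\varepsilon$ is polynomial in $n$. We also show that solving each argument's subset-sum problem optimally can lose a factor of $\Omega(\sqrt n)$.

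## 1 Introduction

Gradual semantics turn initial weights and attacks into numerical acceptability degrees [2, 3]. Oren and Yun [1] reversed this computation: given the weights and the degrees, can suitable attacks be found? For the weighted h-categoriser, they showed that the problem is NP-complete and that it splits into one subset-sum problem per argument. They proposed approximation schemes for subset sum as a route to better solvers.

Approximation is needed for a second reason. Observed degrees have finite precision, and rounding them can destroy every exact solution. One therefore wants attacks that *nearly* reproduce the degrees. The reduction in [1] leaves room for an excellent algorithm here, since subset sum can be solved to additive accuracy $\varepsilon$ in time polynomial in $n$ and $1/\varepsilon$.

However, the approximate problem does not split by argument. An error in one degree is passed to the arguments it attacks, and such errors can accumulate. We measure how much accumulation is unavoidable for algorithms that are polynomial in the input length and $1/\varepsilon$, when relative error $\varepsilon$ is attainable.

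- Error $r\varepsilon$ is NP-hard to achieve for every constant $r$. Error $o(\varepsilon(\log n)^{1/3})$ cannot be achieved unless NP has randomised quasi-polynomial-time algorithms (Proposition 2).
- Choosing the nearest subset sum for every argument can give error $\Omega(\varepsilon\sqrt n)$ (Proposition 3).
- A randomised algorithm achieves error $O(\varepsilon(\log n)^{1/3})$ (Proposition 9).

The lower-bound construction explains the exponent. It carries an error through $H$ layers of arguments, using about $H^2$ attackers per argument so that the error does not fade. To force that many attackers to err in the same direction, it branches $2^{\Theta(H^2)}$ ways per layer. It therefore has $2^{\Theta(H^3)}$ arguments.

Section 2 recalls the semantics. Section 3 states the problem and proves the lower bounds, and Section 4 gives the algorithm. Section 5 covers related work and open questions.

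## 2 Background

Let $\mathcal A$ be a set of $n\ge2$ arguments with initial weights $w:\mathcal A\to(0,1]$. We omit arguments of weight zero, which have degree zero and affect nothing. An attack relation $\mathcal D\subseteq\mathcal A\times\mathcal A$ is described by the set $N_a$ of attackers of each argument $a$. As in [1], self-attacks are allowed. For a vector $x$ and a set $N\subseteq\mathcal A$, write
$$x(N)=\sum_{b\in N}x_b,\qquad f_a(N,x)=\frac{w_a}{1+x(N)}.$$

**Definition 1** ([3]). The *weighted h-categoriser degrees* of $\mathcal D$ form the unique vector $y=\sigma^{\mathcal D}\in(0,1]^{\mathcal A}$ with $y_a=f_a(N_a,y)$ for all $a$.

We measure relative error by $d(x,y)=\max_a|\ln(x_a/y_a)|$, which is a complete metric on $(0,1]^{\mathcal A}$. In logarithmic coordinates, the gradient of $\ln f_a(N,\cdot)$ has $\ell_1$-norm $x(N)/(1+x(N))$. Hence
$$|\ln f_a(N,x)-\ln f_a(N,y)|\le\frac n{n+1}\,d(x,y).\tag{1}$$
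This Lipschitz bound is preserved by convex combinations, minima and maxima of such functions and positive constants. Maps built in this way are therefore contractions, and iteration approximates their fixed points to $p$ bits in time polynomial in the input length and $p$.

**Example 1.** The running example of [1] reports the degrees $0.421$, $0.7$, $0.438$ and $0.6$. The third argument has weight $0.7$, so its attackers' degrees should sum to $0.7/0.438-1=0.598\ldots$, and no subset does. The reported degrees thus have no exact solution, although they come from a real framework.

## 3 Inferring Attacks from Noisy Degrees

Given desired degrees $S:\mathcal A\to(0,1]$, the *error* of $\mathcal D$ is $d(\sigma^{\mathcal D},S)$.

**Problem 1.** The problem $\mathcal{FIT}_r$ is as follows. Given $\mathcal A$, rational $w$ and $S$, and a rational $\varepsilon\in(0,1]$ such that some attack relation has error at most $\varepsilon$, find an attack relation with error at most $r(n)\,\varepsilon$.

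We call an algorithm *efficient* if its running time is polynomial in the input length and $1/\varepsilon$. A randomised algorithm must succeed with probability at least $2/3$.

### 3.1 Restricting the Possible Attackers

Any set may attack any argument, so a reduction must first limit the choices. It must do so with only polynomial precision.

Throughout this section, $H$ is an integer larger than a suitable absolute constant, $k=3H^2$ and $\alpha=H/(H+1)$.

**Definition 2.** A *menu system* has $m\ge k$ *core* arguments, partitioned into blocks of size at most $k$. Each core argument has a possibly empty *menu* of at most two options $(X,s)$. Here $X$ is a set of exactly $k$ core arguments meeting at most three blocks, and $s\in\{-2,\dots,2\}$ is the *offset*. A *selection* picks one option from each non-empty menu.

**Proposition 1.** From a menu system one can construct in polynomial time an instance $(\mathcal A,w,S)$ with $n\le3m$ and a number $\eta=(2^km^7)^{-12}$ such that each selection determines an attack relation and the following hold.

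1. Every attack relation with error at most $H\eta$ comes from a selection.
2. Let $y$ be the degrees given by a selection, let $e_a=\ln(y_a/S_a)/\eta$, and let $\bar e(X)$ be the mean of $e$ over $X$. If $b$ selects $(X,s)$, then
$$|e_b-s+\alpha\,\bar e(X)|\le\frac1{100H}.\tag2$$
All other arguments have $e_a=0$.

*Proof.* Number the core arguments by $\iota(b)\in\{1,\dots,m\}$. Let $i(b)\in\{1,\dots,m\}$ be the number of the block of $b$, and let $p(b)\in\{0,\dots,k-1\}$ be its position in that block. Put $\Lambda=2^km^7$, $\Gamma=\Lambda^7$ and $\gamma=\Lambda^{-10}$, so that $\eta=\Lambda^{-12}$. For a set $X$ of core arguments, define
$$c(X)=\sum_{j=0}^6\Lambda^j\sum_{b\in X}2^{p(b)}i(b)^j.$$
Each inner sum is less than $\Lambda$, so $c(X)<\Gamma$.

If $X$ meets at most three blocks, then $c(X')=c(X)$ implies $X'=X$. This is the classical argument for the neighbourliness of the moment curve [4]. The sums $\sum_b2^{p(b)}q(i(b))$ over $X$ and over $X'$ agree for every polynomial $q$ of degree at most six. Taking $q(t)=\prod_i(t-i)^2$, over the blocks $i$ meeting $X$, shows that $X'$ lies in those blocks. Interpolation then shows that the sums of $2^{p(b)}$ agree in each block, so $X'=X$.

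For a core argument, set $S_b=1/(3H)+\gamma c(\{b\})$. If its menu is empty, set $w_b=S_b$. Otherwise set
$$T_b=H+2\gamma\Gamma(m+\iota(b)),\qquad w_b=S_b(1+T_b).$$
For each option $(X,s)$ of $b$, add a *tag* argument whose weight and desired degree both equal
$$T_b-S(X)-s\eta(1+T_b)=\gamma\big(2\Gamma(m+\iota(b))-c(X)\big)-s\eta(1+T_b).$$
All weights and desired degrees lie in $[\gamma,1]$. In the relation determined by a selection, $b$ is attacked by its selected set $X$ and by the tag of that option. All other arguments are unattacked.

*Claim.* If $|S(N)-T_b|\le\gamma/2$, then $N$ consists of the set and the tag of an option of $b$.

Let $X'$ be the core part of $N$. Then $S(N)=|X'|/(3H)+\gamma J+\theta$, where $|\theta|\le4m\eta(H+2)<\gamma/2$. The integer $J\in[0,9m^2\Gamma]$ is $c(X')$ plus one term $2\Gamma(m+\iota(b'))-c(X)$ for each tag in $N$. Since $10m^2\Gamma\gamma<1/(3H)$, we get $|X'|=k$, and then $J=2\Gamma(m+\iota(b))$.

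With no tag we would have $J<\Gamma$, and with two or more we would have $J>4m\Gamma$. So $N$ has exactly one tag, belonging to an option $(X,s)$ of some $b'$. Then $2\Gamma(\iota(b')-\iota(b))=c(X)-c(X')$, which forces $b'=b$ and $X'=X$. This proves the claim.

Now suppose that the error is at most $H\eta$. For every $a$, the number $1+S(N_a)$ is within a factor $\exp(2H\eta)$ of $w_a/S_a\le H+2$, so the two differ by at most $\gamma/2$. If $w_a=S_a$, this forces $N_a=\emptyset$. Otherwise the claim applies. This proves part 1.

For part 2, note that $f_b(N_b,S)=S_b/(1-s\eta)$. By (1), every $|e_a|$ is therefore at most $3(n+1)=O(m)$. Tags are unattacked, so
$$\exp(-\eta e_b)=1-s\eta+\frac1{1+T_b}\sum_{a\in X}S_a\big(\exp(\eta e_a)-1\big).$$
Here $S_a=1/(3H)+O(\Lambda^{-3})$, $T_b=H+O(\Lambda^{-2})$ and $\exp(\pm\eta e_a)=1\pm\eta e_a+O(\eta^2m^2)$. Substituting gives $e_b=s-\alpha\bar e(X)+O(1/\Lambda)$, which implies (2). ∎

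### 3.2 The Lower Bound

**Proposition 2.**

1. For every constant $r\ge1$, it is NP-hard to distinguish instances with least error at most $\varepsilon$ from those with least error greater than $r\varepsilon$, even when $1/\varepsilon$ is polynomial in $n$.
2. There is a constant $c>0$ such that, if an efficient randomised algorithm solves $\mathcal{FIT}_r$ with $r(n)\le c(\ln n)^{1/3}$ for all large $n$, then $\mathrm{NP}\subseteq\mathrm{BPTIME}\big(2^{O(\log^{3/2}n)}\big)$.

*Proof.* We reduce from 2-colourability of a 3-uniform hypergraph $G$ with at least one edge, which is NP-complete [5].

We build a menu system together with ordered *pairs* of $k$-sets on levels $0,\dots,H$. The only pair on level $0$ consists of two blocks of size $k$ with empty menus. For each pair $(P,Q)$ on a level $t<H$, create the following new blocks.

- For each vertex $v$ of $G$, create a block $V_v$ of $2H^2$ arguments, each with menu $\{(P,-1),(Q,+1)\}$.
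- For each edge of $G$, consider every set $Y$ consisting of $H^2$ arguments from each of the three new blocks of its vertices. Create a block $Y'$ of $k$ arguments, each with menu $\{(Y,0)\}$. Both $(Y,Y')$ and $(Y',Y)$ are pairs on level $t+1$.

Apply Proposition 1. Each pair produces at most $2|G|\,64^{H^2}$ pairs, so
$$\ln n=O(H^3+H\ln|G|).\tag3$$
Also $m\ge\binom{2H^2}{H^2}^3\ge2^k$, so $1/\eta$ is polynomial in $n$.

*If $G$ is 2-colourable, the least error is at most $4\eta$.* Take a proper colouring by $\pm1$, and let every argument in a block $V_v$ select the offset equal to the colour of $v$. We show by induction that every pair satisfies
$$|\bar e(P)|\le2,\qquad|\bar e(Q)|\le2,\qquad|\bar e(P)+\bar e(Q)|\le1.$$
This holds on level $0$. If it holds for $(P,Q)$, then (2) gives $|e_b|\le3.01$ in the blocks $V_v$. No edge is monochromatic, so each $\bar e(Y)$ is within $0.01$ of
$$\tfrac13\big(1-\alpha(\bar e(P)+2\bar e(Q))\big)\quad\text{or}\quad\tfrac13\big(-1-\alpha(2\bar e(P)+\bar e(Q))\big).$$
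Thus $|\bar e(Y)|\le1.35$. It follows that $|e_b|\le1.36$ on $Y'$ and that $|\bar e(Y)+\bar e(Y')|\le1.35(1-\alpha)+0.01\le1$. This completes the induction and bounds every $|e_b|$ by $4$.

*If $G$ is not 2-colourable, the least error exceeds $H\eta/5$.* Suppose that some relation has error at most $H\eta/5$. By Proposition 1, it comes from a selection. We show that each level $t$ has a pair with $\bar e(P)\ge t/2$ and $\bar e(Q)\le-t/2$. For $t=H$ this contradicts the error bound.

The statement holds for $t=0$. Take such a pair on level $t<H$, and note that the error bound gives $t/H\le0.4$. By (2), an argument $b$ of one of its blocks $V_v$ which selects offset $s$ has $s\,e_b\ge0.99+\alpha t/2$.

Colour each $v$ with an offset selected by at least half of $V_v$. Some edge is monochromatic, so some set $Y$ consists of arguments with a common offset. Then $|\bar e(Y)|\ge0.99+\alpha t/2$, and $\bar e(Y')$ has the opposite sign. Both means have absolute value at least
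$$\alpha\Big(0.99+\frac{\alpha t}2\Big)-0.01\ \ge\ 0.9+\Big(1-\frac2H\Big)\frac t2\ \ge\ \frac{t+1}2.$$
So either $(Y,Y')$ or $(Y',Y)$ is the required pair on level $t+1$.

With $\varepsilon=4\eta$, the two cases are separated by a factor of $H/20$. Taking a constant $H\ge20r$ proves part 1.

For part 2, take $H=\lceil\sqrt{\ln|G|}\,\rceil$ for large $G$. By (3), $n\le2^{O(\log^{3/2}|G|)}$ and $H=\Omega((\ln n)^{1/3})$. Choose $c$ so that $c(\ln n)^{1/3}\le H/40$. Running the assumed algorithm within its time bound, and estimating the error of its output to within $\eta$, then decides 2-colourability. ∎

All selections in this reduction give acyclic relations, so the lower bound persists when an acyclic solution is promised.

### 3.3 Solving the Subset-Sum Problems Separately

The direct adaptation of Algorithm 1 of [1] to noisy degrees gives each $a$ a set $N$ minimising $|S(N)-(w_a/S_a-1)|$. We call this the *local rule*.

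**Proposition 3.** For infinitely many $n$, there is an instance of Problem 1 with $n$ arguments on which the local rule has error $\Omega(\varepsilon\sqrt n)$.

*Proof.* Take two blocks $P$ and $Q$ of size $k$. Arguments of $P$ have menu $\{(Q,1),(Q,-2)\}$, and arguments of $Q$ have menu $\{(P,-1),(P,2)\}$. Proposition 1 gives an instance with $n=18H^2$.

If one third of each block selects its second option, then the mean offset in each block is zero. By (2), both $|\bar e(P)|$ and $|\bar e(Q)|$ are at most $(H+1)/(100H)$. The error is then at most $\varepsilon:=3\eta$.

By the claim in Proposition 1, the local rule selects the first option everywhere. Then (2) gives $(1-\alpha)(\bar e(P)-\bar e(Q))\ge1.98$, so the error is at least $0.99H\eta$. ∎

## 4 Identifying Approximate Solutions

We first let each argument mix two sets of attackers, and we then round the mixture in the spirit of randomised rounding [6]. We use exact real arithmetic until Section 4.5.

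Let $\rho$ be the least power of two with $\rho\ge8$ and $\rho^3\ge\ln n$, and put $L=\rho^3$.

### 4.1 A Fractional Solution

**Definition 3.** A *bracket of width $\delta$* consists of a vector $x\in(0,1]^{\mathcal A}$ and two *candidate sets* $N_a^-,N_a^+$ for each $a$, such that
$$\ell_a\le x_a\le u_a\le(1+\delta)\ell_a,\qquad\text{where }\ell_a=f_a(N_a^-,x),\quad u_a=f_a(N_a^+,x).$$
A *rounding* chooses $N_a\in\{N_a^-,N_a^+\}$ for each $a$. We then write $z_a=f_a(N_a,x)$ and $\Delta_a=z_a-x_a$. The *random choice* for $a$ uses probabilities for which $\mathbf E\Delta_a=0$.

Note that $z_a$ depends only on the choice made for $a$, and that $|\Delta_a|\le\delta\ell_a$.

**Proposition 4.** Given an instance of Problem 1, one can efficiently compute each of the following, with $d(x,S)\le2\varepsilon$:

1. a bracket of width $40\varepsilon$, provided that $\varepsilon\le1/10$;
2. a bracket of width $1$ in which $u_a-\ell_a\le1/2$ for all $a$ and every candidate set is a prefix of a fixed ordering of $\mathcal A$.

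*Proof.* Let $(N_a^*)$ be a relation with degrees $y^*$ and error at most $\varepsilon$. Suppose that we have families $\mathcal N_a$ containing $N_a^*$. Let $\Phi(v)_a$ be the point nearest to $S_a$ in the interval spanned by $\{f_a(N,v):N\in\mathcal N_a\}$. By (1), $\Phi$ is a contraction.

The value $\Phi(v)_a$ lies between $S_a$ and $f_a(N_a^*,v)$. If $d(v,y^*)\le\varepsilon$, both of these are within a factor $\exp(\varepsilon)$ of $y_a^*$. So $\Phi$ preserves the closed ball of radius $\varepsilon$ about $y^*$, and its fixed point $x$ satisfies $d(x,S)\le2\varepsilon$.

For part 1, round each $S_b$ down to a multiple $\hat S_b$ of $\varepsilon/n$. Let $\mathcal N_a$ consist of the sets $N$ for which $f_a(N,\hat S)$ is within a factor $1+4\varepsilon$ of $S_a$. It contains $N_a^*$ because $\exp(3\varepsilon)\le1+4\varepsilon$. Dynamic programming over the $O(n^2/\varepsilon)$ values of $\hat S(N)$ finds the sets in $\mathcal N_a$ which minimise and maximise $v(N)$, so $\Phi$ can be evaluated efficiently.

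Take these two sets at $v=x$ as the candidates. Their values are within a factor $\exp(7\varepsilon)$ of $S_a$, so the width is at most $\exp(14\varepsilon)-1\le40\varepsilon$.

For part 2, let $\mathcal N_a$ contain all sets. Then $f_a(\mathcal A,x)\le x_a\le f_a(\emptyset,x)$, so $x_a$ lies between the values of two consecutive prefixes. These values differ by at most $1/2$ and by at most a factor of $2$. ∎

### 4.2 How Rounding Errors Spread

Fix a rounding of a bracket of width at most $1$. It defines a random *walk*. From $a$, the walk moves to $b\in N_a$ with probability $z_b/(1+z(N_a))$, and it stops with probability $1/(1+z(N_a))$. We record such a move as the *step* $(N_a,b)$.

Write $\mathbb E_a$ for expectation over the walk started at $a$, and $N_\dagger$ for the attacker set of the argument where it stops. Summing over visits to each argument shows that, for any function $F$,
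$$\mathbb E_a\sum_{b\in N_\dagger}z_bF(N_\dagger,b)=\mathbb E_a\sum_{\text{steps }(N,b)}F(N,b).\tag4$$
Since $z\le2x$, the value $z_b=w_b/(1+x(N_b))$ is at most twice the stopping probability at $b$. The stopping probabilities along the walk have expected sum $1$. Therefore
$$\mathbb E_a\sum_{b\in N_\dagger}z_b^2=\mathbb E_a\sum_{\text{steps }(N,b)}z_b\le2.\tag5$$

**Proposition 5.** If $\mathbb E_a|\Delta(N_\dagger)|\le W\le1/2$ for all $a$, then the degrees $y$ of the rounding satisfy $d(y,z)\le2W$.

*Proof.* Put $r_a=z_a/y_a$, $R_a=\max(r_a,1/r_a)$ and $R=\max_aR_a$. Fix $a$, and write $V=1+z(N_a)$ and $D=\Delta(N_a)$, so that $V-D=1+x(N_a)>0$. All sums below are over $b\in N_a$. We have
$$(V-D)r_a=1+y(N_a)=1+\sum z_b/r_b\le1+\sum z_bR_b.$$
By Cauchy–Schwarz, $V^2\le(1+\sum z_b/r_b)(1+\sum z_br_b)$. Hence
$$\frac{V+D}{r_a}\le\frac{V^2}{(V-D)r_a}\le1+\sum z_bR_b.$$
Together these give $V(R_a-1)\le R|D|+\sum z_b(R_b-1)$. Dividing by $V$ and iterating along the walk gives $R_a-1\le R\,\mathbb E_a|\Delta(N_\dagger)|$. So $R\le1/(1-W)$, and $\ln R\le2W$. ∎

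Our task is therefore to round a bracket of width $\delta$ so that $W=O(\delta\rho)$. We group the arguments by the size of $\ell_a$.

### 4.3 Arguments of Small Degree

Call a bracket *sparse* if the random choice satisfies $\mathbf E\Delta_a^2\le(u_a-\ell_a)^2/L$ whenever $\ell_a\le L^{-3}$. To obtain such a bracket, we almost commit to a random choice and use the remaining freedom to cancel its error.

**Proposition 6.** From a bracket with vector $x$ and width $\delta\le1/7$, one can compute in polynomial time, with probability at least $0.99$, a sparse bracket of width $7\delta$ whose vector $x'$ satisfies $d(x',x)\le2\delta$.

*Proof.* Call $a$ *small* if $x_a\le2L^{-3}$. For each small $a$ independently, let $M_a$ be its random choice and let $M'_a$ be the other candidate. Let $I_a(v)$ be the interval with endpoints
$$f_a(M_a,v)\quad\text{and}\quad(1-1/L)f_a(M_a,v)+f_a(M'_a,v)/L.$$
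For every other $a$, let $I_a(v)$ have endpoints $f_a(N_a^\pm,v)$. Write $I_a(x)=[\mathrm{lo}_a,\mathrm{hi}_a]\subseteq[\ell_a,u_a]$.

We first show that, with probability at least $0.99$, every candidate set $N$ satisfies
$$\mathrm{lo}(N)\le x(N)+\delta/2,\qquad\mathrm{hi}(N)\ge x(N)-\delta/2.\tag6$$
If $a$ is not small, then $\mathrm{lo}_a\le x_a$. If $a$ is small, then
$$\mathrm{lo}_a-x_a\le X_a:=\Delta_a-\max(\Delta_a,0)/L.$$
With $\beta=2\delta L^{-3}$, we have $|X_a|\le\beta$, $\mathbf EX_a=-\mathbf E|\Delta_a|/(2L)$ and $\mathbf EX_a^2\le\beta\,\mathbf E|\Delta_a|$.

Take $\lambda=1/(2L\beta)$. The inequality $\exp(t)\le1+t+t^2$ for $|t|\le1$ gives $\mathbf E\exp(\lambda X_a)\le1$. So the first inequality in (6) fails with probability at most $\exp(-\lambda\delta/2)=\exp(-L^2/8)$. The second is symmetric, and a union bound over at most $4n$ events proves (6).

Let $\Psi(v)_a$ be the point of $I_a(v)$ nearest to $x_a$. Then $\Psi$ is a contraction. Put $R=1+\delta$, and let $\mathcal V$ be the set of vectors $v$ such that $1+v(N)$ is within a factor $R$ of $1+x(N)$ for every candidate set $N$. This set is closed and contains $x$.

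For $v\in\mathcal V$, the endpoints of $I_a(v)$ are within a factor $R$ of those of $I_a(x)$. Also $\mathrm{hi}_a/R\le x_a\le R\,\mathrm{lo}_a$. Hence
$$\mathrm{hi}_a/R\le\Psi(v)_a\le R\,\mathrm{lo}_a.$$
By (6), every candidate set $N$ then satisfies
$$\frac{1+x(N)}R\le1+\frac{x(N)-\delta/2}R\le1+\Psi(v)(N)\le1+R\Big(x(N)+\frac\delta2\Big)\le R(1+x(N)).$$
So $\Psi$ preserves $\mathcal V$, and its fixed point $x'$ lies in $\mathcal V$.

The vector $x'$ with the same candidates, swapped where necessary, is a bracket of width $R^3-1\le7\delta$. It satisfies $d(x',x)\le2\ln R\le2\delta$. If its lower value at $a$ is at most $L^{-3}$, then $x_a\le R^2L^{-3}$, so $a$ is small. In that case $x'_a\in I_a(x')$ puts weight at most $1/L$ on one of the two candidates, which gives sparsity. ∎

### 4.4 Arguments of Intermediate Degree

We use the partial resampling algorithm of Harris and Srinivasan [7], which extends that of Moser and Tardos [8].

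Consider independent variables with finite ranges. An *atom* $Y$ is an assignment to a non-empty set of variables, and $p^Y$ is its probability. Some atoms are *bad*. A function $q$ from atoms to $[0,1]$ satisfies $\sum_{Y\subseteq E}q(Y)\ge1$ for each bad atom $E$. The algorithm samples all variables. While some bad $E$ holds, it picks $Y\subseteq E$ with probability proportional to $q(Y)$ and resamples the variables of $Y$.

We need the following case of [7, Theorem 2.6(b), arXiv numbering]. Write $Y\sim Y'$ if the two atoms share a variable. Suppose that $Y\sim Y'$ whenever both lie in the support of $q$ and inside a common bad atom. Suppose also that some $\mu\ge0$, vanishing outside that support, satisfies
$$\mu(Y)\ge p^Yq(Y)\prod_{Y'\sim Y}(1+\mu(Y'))\quad\text{for all }Y.$$
Then the algorithm stops after at most $\sum_Y\mu(Y)$ resamplings in expectation.

**Proposition 7.** For $b$ in a finite set $B$, let $F_b=\sum_UF_{b,U}$, where $F_{b,U}\ge0$ depends only on a set $U$ of at most $k$ of the variables. Suppose that $\mathbf EF_b\le1/6$ for each $b$, and that $\sum_b\sum_{U\ni c}\mathbf EF_{b,U}\le1/(6k)$ for each variable $c$. Then partial resampling finds an assignment with every $F_b<1$ after at most $|B|$ resamplings in expectation.

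*Proof.* Add a single-valued dummy variable for each $b$. A bad atom consists of the dummy of some $b$ and an assignment to all original variables with $F_b\ge1$. If $Y$ consists of the dummy of $b$ and an assignment to $U$, put $q(Y)=\min(1,F_{b,U}(Y))$. Put $q=0$ elsewhere.

Supported atoms inside a common bad atom share a dummy. With $\mu(Y)=e\,p^Yq(Y)$, each supported $Y$ has $\sum_{Y'\sim Y}\mu(Y')\le e(1/6+1/6)<1$. So the theorem applies, and $\sum_Y\mu(Y)\le e|B|/6$. ∎

Fix a bracket of width $\delta\le1$. For $1\le j\le J:=8\log_2\rho$, let
$$B_j=\{b:\ 2^{-j}/\rho<\ell_b\le2^{1-j}/\rho\}.$$
These classes partition the arguments with $L^{-3}<\ell_b\le1/\rho$.

**Proposition 8.** Suppose that $N_b$ has been chosen for every $b$ with $\ell_b\le2^{-j}/\rho$. In expected polynomial time one can choose $N_b$ for all $b\in B_j$ so that, however the rounding is completed,
$$\mathbb E_a|\Delta(N_\dagger\cap B_j)|=O\Big(\delta\sqrt j\,\big(2^{-j/2}\rho+\sqrt{\ln\rho}\,\big)\Big)\quad\text{for all }a.$$

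*Proof.* Write $B=B_j$, $h=2^{-j}/\rho$, $k=h^{-2}$ and $K=72k^2$. Call $b$ *open* if $\ell_b>h$. Below, $N$ ranges over the distinct candidate sets.

*A reference walk.* Put $\hat z_b=\ell_b$ for open $b$, and $\hat z_b=z_b$ otherwise. The reference walk from $a$ starts at one of the two candidates of $a$, chosen by a fair coin. From a set $N$, it moves to $b\in N$ with probability $\hat z_b/(1+\hat z(N))$, and otherwise stops. If $b$ is open it halts, and if not it continues from $N_b$.

For open $b\in N$, let $Q(a;N,b)$ be the probability that it halts by moving from $N$ to $b$. These numbers can be computed by solving a linear system. For fixed $a$ and $N$, they are proportional to $\ell_b$. We set $Q=0$ in all other cases.

For any completed rounding, let $P(a;N,b)$ be the probability that $(N,b)$ is the true walk's first step onto an open argument. Compare the two walks path by path. Since $z\ge\hat z$, a step onto an argument that is not open is no more likely in the true walk. The last step and the coin each account for a factor of at most $2$. Hence
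$$P\le4Q.\tag7$$

Define $\pi$ and $\varphi$ by
$$\varphi(N,b)=\sum_a\pi_aQ(a;N,b),\qquad\pi_b=1+\frac12\sum_N\varphi(N,b).$$
Since $\sum_{N,b}Q(a;N,b)\le1$, this linear system has a unique solution, and it satisfies
$$\pi_b\ge1,\qquad\sum_b\pi_b\le2n,\qquad\sum_N\varphi(N,b)\le2\pi_b.\tag8$$
Moreover, $\varphi(N,b)\le2\varphi(N,c)$ for $b,c\in N\cap B$.

*Splitting each sum into windows.* List $N\cap B$ as $b_1,b_2,\dots$ in non-increasing order of $\pi$. The *window* of $(N,b_i)$ consists of those $b_t$ with $i\le t<i+k$ and $t>\rho^2$. With sums over this window, put
$$G(N,b_i)=\sum_t\frac{\Delta_{b_t}}{\min(t,k)},\qquad s(N,b_i)^2=\sum_t\frac1{\min(t,k)^2},\qquad Z=\frac G{2\delta hs}.$$
Set $Z(N,b)=0$ if the window is empty or $b\notin B$. Each $b_t$ with $t>\rho^2$ lies in exactly $\min(t,k)$ windows. Since $k/\rho^2=4^j$, we get
$$\sum_iG(N,b_i)=\sum_{t>\rho^2}\Delta_{b_t},\qquad\sum_is(N,b_i)^2\le j\ln4+\frac{|N\cap B|}k.\tag9$$

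*Choosing the sets.* Under independent random choices on $B$, each $\Delta_b$ has mean zero and ranges over an interval of length at most $2\delta h$. Hoeffding's inequality gives $\Pr(Z^2>t)\le2\exp(-2t)$. Thus $g=2^{\lfloor Z^2\rfloor}$ satisfies $\mathbf Eg\le\mathbf E\exp(Z^2)\le3$. For $b\in B$, let
$$F_b=\frac1{K\pi_b}\sum_{N\ni b}\varphi(N,b)\,g(N,b).$$
By (8), $\mathbf EF_b\le6/K\le1/6$.

If $c$ lies in the window of $(N,b)$, then $\pi_b\ge\pi_c$, and for each $N$ there are at most $k$ such $b$. So the terms that depend on $c$ have total expectation at most
$$\frac3K\sum_{N\ni c}\frac{2k\,\varphi(N,c)}{\pi_c}\le\frac{12k}K=\frac1{6k}.$$
Proposition 7 now gives choices on $B$ with every $F_b<1$. Each resampling takes polynomial time, since each $F_b$ has at most $2n$ terms. For open $b\notin B$ we have $g=1$. Hence every open $b$ satisfies
$$\sum_N\varphi(N,b)\,g(N,b)\le K\pi_b.\tag{10}$$

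*Following the true walk.* Complete the rounding arbitrarily, and define the matrix $M_{ab}=\sum_NP(a;N,b)g(N,b)$. By (7) and (10), $\pi M\le4K\pi$. By (8), every row of $M^t$ therefore sums to at most $2n(4K)^t$.

Let $\tau$ be the number of steps onto open arguments, and let $g_1,\dots,g_\tau$ be the values of $g$ on those steps. Then
$$\mathbb E_a\big[(8K)^{-\tau}g_1\cdots g_\tau\big]\le\sum_{t\ge0}(8K)^{-t}\,2n(4K)^t=4n.$$
We also have $\mathbb E_a\tau\le2/h$ by (5), $Z^2\le1+\log_2g$, and $\log K=O(\ln\rho)$. Jensen's inequality gives
$$\mathbb E_a\sum_{\text{steps }(N,b)}Z(N,b)^2\le\log_2(4n)+\frac2h\log_2(16K)=O\Big(L+\frac{\ln\rho}h\Big).$$
Since $z_b>h$ on $B$, identity (4) yields
$$\mathbb E_a\sum_{b\in N_\dagger\cap B}Z(N_\dagger,b)^2=O\big(h^{-2}(hL+\ln\rho)\big).$$

By (5), $\mathbb E_a|N_\dagger\cap B|\le2k$. So (9) gives $\mathbb E_a\sum_bs(N_\dagger,b)^2\le4j$. By Cauchy–Schwarz,
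$$\mathbb E_a\sum_{b\in N_\dagger\cap B}|G(N_\dagger,b)|=O\big(\delta\sqrt{j(hL+\ln\rho)}\big).$$
By (9), it remains to count the first $\rho^2$ members of $N_\dagger\cap B$. They contribute at most $2\delta h\rho^2=2^{1-j}\delta\rho$. Since $hL=2^{-j}\rho^2$, the result follows. ∎

### 4.5 The Algorithm

**Proposition 9.** An efficient randomised algorithm solves $\mathcal{FIT}_r$ with $r(n)=O((\ln n)^{1/3})$.

*Proof.* Let $c_0$ be a sufficiently small absolute constant. We obtain error $O(\varepsilon\rho)$ in each of two cases.

*Case $\varepsilon\rho>c_0$.* Take the bracket of Proposition 4(2), and round the arguments in its fixed order. The two possible values of $\Delta_a$ lie on either side of zero and differ by at most $1/2$. We can therefore keep every partial sum of $\Delta$ in $[-1/4,1/4]$. All candidates are prefixes, so Proposition 5 applies with $W=1/4$. The error is at most $2\varepsilon+\ln2+1/2=O(\varepsilon\rho)$.

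*Case $\varepsilon\rho\le c_0$.* Propositions 4(1) and 6 give a sparse bracket of width $\delta=280\varepsilon$ with $d(x,S)=O(\varepsilon)$. We round it in three phases.

1. Make independent random choices on $C=\{b:\ell_b\le L^{-3}\}$.
2. Apply Proposition 8 for $j=J,J-1,\dots,1$.
3. Choose arbitrarily on $B_0=\{b:\ell_b>1/\rho\}$.

For $b\in C$, we have $|L\Delta_b/\delta|\le1$, and sparsity gives $\mathbf E\exp(\pm L\Delta_b/\delta)\le\exp(L\ell_b^2)$. So with probability at least $1-4n\exp(-3L)\ge0.99$, every candidate set satisfies
$$|\Delta(N\cap C)|\le\delta\Big(3+\sum_{b\in N}\ell_b^2\Big).$$
By (5), $\mathbb E_a|\Delta(N_\dagger\cap C)|\le5\delta$, whatever is chosen later.

For $b\in B_0$, we have $|\Delta_b|\le\delta\rho z_b^2$. So (5) gives $\mathbb E_a|\Delta(N_\dagger\cap B_0)|\le2\delta\rho$.

The classes $B_1,\dots,B_J$ contribute
$$O\Big(\delta\rho\sum_j\sqrt j\,2^{-j/2}+\delta J^{3/2}\sqrt{\ln\rho}\Big)=O\big(\delta(\rho+\ln^2\rho)\big)=O(\delta\rho).$$
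Proposition 5 thus applies with $W=O(\varepsilon\rho)$, which is at most $1/2$ by the choice of $c_0$. The degrees $y$ of the output satisfy
$$d(y,S)\le d(y,z)+d(z,x)+d(x,S)=O(\varepsilon\rho).$$
Stopping after ten times the bound on the expected running time leaves a success probability above $2/3$.

*Precision.* The only computed quantities that need not be rational are the fixed points of $\Phi$ and $\Psi$. Iteration gives a rational $\tilde x$ within distance $\zeta$ of such a point, at a cost polynomial in $\log(1/\zeta)$.

Multiply each $w_a$ by $\tilde x_a/\Phi(\tilde x)_a$, or by $\tilde x_a/\Psi(\tilde x)_a$ respectively. This makes $\tilde x$ the vector of an exact bracket, which is sparse in the second case. Weights and widths change by $O(\zeta)$, and this affects only the constants above, even if a weight slightly exceeds $1$. By the contraction argument behind (1), the degrees of any relation move by $O(n\zeta)$ in the metric $d$. It suffices to take $\zeta$ to be a small multiple of $\varepsilon/n$. ∎

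## 5 Discussion and Future Work

The closest earlier work is that of Oren and Yun [1], from which we take the problem and the subset-sum view of a single argument. Their reduction draws its hardness from the precision of one subset sum. Ours uses only polynomial precision, and its hardness comes from the interaction between arguments. We know of no earlier approximation guarantee or approximation gap for this problem.

The growth of the factor with $n$ separates the h-categoriser from the other two semantics in [1]. For the max-based and card-based semantics, the calculation behind (1) gives contraction factors $1/2$ and $1/3$. Satisfying each argument's equation to relative accuracy $O(\varepsilon)$ then gives error $O(\varepsilon)$ overall. The card-based semantics is thus easier to approximate than the h-categoriser, assuming $\mathrm P\ne\mathrm{NP}$, although the exact problem is NP-complete for both.

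Other inverse problems for gradual semantics keep the attacks and look for weights [9, 10], or ask which rankings can be realised [11]. For Dung-style semantics, there is work on inferring defeats from labellings [12], on fitting frameworks to possibly inconsistent examples [13], and on inferring preferences [14]. Outside argumentation, Gupta et al. [15] prove inapproximability for matching prescribed PageRank scores by adding edges, using a partition problem. Our rounding task is related to discrepancy minimisation, for which Charikar, Newman and Nikolov [16] proved tight hardness results. In our setting, each choice also changes the route along which other errors travel.

Three questions remain. We do not know whether the factor $c(\ln n)^{1/3}$ is hard under polynomial-time reductions, or whether the algorithm can be derandomised. Our results also concern relative error only, and the best factor for absolute error may be different.

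## 6 Conclusions

We have studied attack inference for the weighted h-categoriser when the degrees are known up to relative error $\varepsilon$. In randomised time polynomial in the input length and $1/\varepsilon$, they can be fitted with error $O(\varepsilon(\log n)^{1/3})$. This is optimal up to a constant factor unless NP has randomised quasi-polynomial-time algorithms. Choosing the nearest subset sum for each argument can instead lose a factor of $\Omega(\sqrt n)$.
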